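# A Short Proof of the Sample Complexity of Linear Surrogate Models in Multitask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear surrogate models predict how a subset of source tasks affects a target task, using one relevance score per source task. Li, Nguyen, and Zhang (2023) bound the error of these scores when they are fitted on $n$ random subsets of size $\alpha$ out of $k$ tasks. Their argument relies on matrix concentration, as does the standard analysis of random-design least squares. We give a one-page proof whose only probabilistic inequality is Markov's. It applies once $n \ge 8k\log k$, and it removes the Rademacher complexity from the bound. The main step controls the empirical Gram matrix by using one elementary inequality for projections twice. We obtain the original theorem for all $k$ and $\alpha<k/2$, with an explicit constant. This constant is uniform in $k$ and $\alpha$ when $k=O(\alpha^2\log k)$, and a counterexample shows that no uniform constant exists outside that range. For the prediction error, the original bound holds with a uniform constant in all cases.

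## 1 Introduction

Training a target task together with $k$ source tasks can help or hurt it, depending on which sources are used. Following the datamodels of Ilyas et al. (2022), Li, Nguyen, and Zhang (2023) predict this effect by regression. They train on $n$ random subsets of $\alpha$ sources, evaluate each model on $m$ validation examples, and fit a linear function to the results. Their main theorem (Section 2.3 of their paper) bounds the distance from the fitted coefficients $\hat\theta$ to their population counterpart $\theta^\star$.

Their proof uses the matrix Bernstein inequality, a perturbation bound for inverses, a Rademacher generalization bound, and a union bound over subsets. The shortest alternative we know is to specialize the least-squares analysis of Cohen, Davenport, and Leviatan (2013). That route delegates its one hard step, a lower bound on the empirical Gram matrix, to the matrix Chernoff inequality. The latter is usually derived from the Golden–Thompson inequality or Lieb's concavity theorem.

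This paper proves the required lower bound directly. We multiply $n$ matrices, each of which shrinks space along one sampled direction. A second-moment calculation shows that the product shrinks every vector to at most half its length. On the other hand, the product can move a vector only to the extent that the vector correlates with the samples. Hence every vector correlates with the samples, which is the lower bound we need. The rest of the proof consists of two variance calculations.

**Summary of Contributions.** First, we give a self-contained proof of the convergence theorem that uses no matrix concentration, exponential moments, or symmetrization. Second, we determine the size of the constant that the theorem leaves unspecified. The statement is true with a constant depending only on $k$, $\alpha$, and the bound on the loss. If it is read as promising one constant for all $k$ and $\alpha$, it is false. We prove that stronger reading on exactly the range of parameters where it holds.

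**Organization.** Section 2 states the result and outlines its proof, and Section 3 examines the constant. Sections 4 and 5 cover earlier work and conclusions. The whole proof of the theorem is in Appendices A.1 and A.2. Appendix A.3 converts it to the original form, and Appendix A.4 gives the counterexamples.

## 2 Estimating Relevance Scores Without Matrix Concentration

We first fix the setting and recall the original statement. We then give our theorem and the one lemma behind it.

### 2.1 Preliminaries

**Problem Setup.** Fix integers $1\le\alpha<k/2$, so that $k\ge3$. Let $\mathcal U$ be the uniform distribution on the subsets of $\{1,\dots,k\}$ of size $\alpha$. Let $\mathcal F$ be a class of loss functions, each mapping a labeled example into $[0,C]$. Training on a subset $S$ together with the target task produces a model, whose loss on the target task is some $h_S\in\mathcal F$. On independent validation examples $\xi_1,\dots,\xi_m$ from the target distribution, we measure

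$$f(S)=\frac1m\sum_{j=1}^m h_S(\xi_j).$$

As in the original analysis, the randomness of $f$ comes from the validation set, and the trained models are held fixed. The same validation set is used for every subset.

**Surrogate Models.** For $\theta\in\mathbb R^k$, let $g_\theta(S)=\theta^\top\mathbf 1_S$, where $\mathbf 1_S$ is the indicator vector of $S$. Draw $S_1,\dots,S_n$ from $\mathcal U$, independently of each other and of the validation set. With $T\sim\mathcal U$, define

$$\hat\theta\in\arg\min_\theta\ \frac1n\sum_{i=1}^n\big(f(S_i)-g_\theta(S_i)\big)^2,\qquad \theta^\star=\arg\min_\theta\ \mathbb E_f\,\mathbb E_T\big(f(T)-g_\theta(T)\big)^2 .$$

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a function $q$ on subsets, let $\|q\|_{\mathcal U}^2=\mathbb E_T\,q(T)^2$. Logarithms are natural.

**The Original Statement.** Let $\mathcal R_m(\mathcal F)=\mathbb E\sup_{h\in\mathcal F}\frac1m\sum_j\sigma_jh(\xi_j)\ge0$ be the Rademacher complexity, where the $\sigma_j$ are independent uniform signs. Li et al. (2023) state that, for large $n$ and $m$, with probability at least $0.99$,

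$$\|\hat\theta-\theta^\star\|\ \lesssim\ B:=\underbrace{C\sqrt{\frac{\alpha^4k\log^2k}{n}}}_{B_1}+\underbrace{\sqrt{\frac{\alpha\log k}{m}}}_{B_2}+\ \mathcal R_m(\mathcal F).\tag{1}$$

They treat $C$ as a constant, and their symbol $\lesssim$ hides a factor that stays fixed as the sample size grows.

### 2.2 Sample Complexity of the Least-Squares Fit

**Theorem 2.1.** *Let $0<\delta<1/3$ and $\tau=\log(4k/\delta)$. Suppose $n\ge k\tau$ and $m\ge1$. With probability at least $1-3\delta$, the minimizer $\hat\theta$ is unique and*

$$\sqrt{\frac{\alpha}{2k}}\ \|\hat\theta-\theta^\star\|\ \le\ \|g_{\hat\theta}-g_{\theta^\star}\|_{\mathcal U}\ \le\ \frac{C}{\sqrt\delta}\left(4\tau\sqrt{\frac kn}+\frac1{\sqrt m}\right).\tag{2}$$

The middle quantity compares the predictions of the two surrogates on a fresh subset. Its bound depends on neither $\alpha$ nor the complexity of $\mathcal F$. Setting $\delta=1/300$ gives the original theorem.

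**Corollary 2.2.** *Let $\rho=k/(\alpha^2\log k)$. Suppose $n\ge8k\log k$ and $m\ge1$. With probability at least $0.99$,*

$$\|\hat\theta-\theta^\star\|\le800\max\{\rho,\,C\sqrt\rho\}\,B\qquad\text{and}\qquad\|g_{\hat\theta}-g_{\theta^\star}\|_{\mathcal U}\le600\max\{1,C\}\,B .$$

*Both bounds remain true when $\mathcal R_m(\mathcal F)$ is dropped from $B$. In particular, (1) holds for every $k$ and $\alpha<k/2$.*

**Proof Overview.** We change coordinates so that the indicator vector of a random subset has identity second moment. By symmetry, every subset then has squared length exactly $k$. The next lemma shows that about $k\log k$ such vectors cover all directions.

**Lemma 2.3.** *Let $z_1,\dots,z_n\in\mathbb R^k$ be independent, with $\|z_i\|^2=k$ and $\mathbb E\,z_iz_i^\top=I$. Let $0<\delta<1$, $\tau=\log(4k/\delta)$, and $n\ge k\tau$. With probability at least $1-\delta$,*

$$G:=\frac1n\sum_{i=1}^nz_iz_i^\top\ \succeq\ \frac{1}{4\tau}\,I .$$

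Like Li et al., we split the error at the vector $\bar\theta$ that best fits $f$ on all subsets. In the new coordinates, $\hat\theta-\bar\theta$ is $G^{-1}$ times an average of independent mean-zero vectors. This gives the first term of (2). The function $g_{\bar\theta}-g_{\theta^\star}$ is an orthogonal projection of the validation noise $f-\mathbb Ef$. This gives the second term.

**Remark 2.4.** A Rademacher term is relevant if the models $h_S$ may depend on the validation set. In that case, define $\theta^\star$ as the best linear fit to their population losses. Let $D(h)$ be the validation loss of $h$ minus its population loss, and fix $h_0\in\mathcal F$. Then $\sup|D|\le|D(h_0)|+\sup D+\sup(-D)$. Symmetrization gives $\mathbb E\sup(\pm D)\le2\mathcal R_m(\mathcal F)$ (Shalev-Shwartz and Ben-David, 2014, Lemma 26.2). Applying Markov's inequality to $\sup|D|$ in the last step of Appendix A.2 then yields (2), with $C/\sqrt{\delta m}$ replaced by $(4\mathcal R_m(\mathcal F)+C/\sqrt m)/\delta$.

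## 3 Dependence on the Number of Source Tasks

Theorem 2.1 pays a factor of order $\sqrt{k/\alpha}$ to pass from predictions to scores. This factor is absent from (1). The difference comes from Appendix A.1 of Li et al. (2023), which uses the bound $\lambda_{\min}(A)\ge1-\alpha/k$ for $A=\mathbb E\,\mathbf 1_T\mathbf 1_T^\top$. That bound is valid for $(k/\alpha)A$. It fails for $A$, whose diagonal entries equal $\alpha/k<1/2$. The following examples show that the factor is needed for both sources of error.

**Proposition 3.1.** *There are instances with $C=1$ and $|\mathcal F|=2$, in which every model minimizes its pooled training loss, with the following properties.*

*(i) For any $k$, any $\alpha<k/2$, any $m$, and all sufficiently large $n$, with probability at least $1/8$,*

$$\|\hat\theta-\theta^\star\|\ \ge\ \frac1{15}\sqrt{\frac{k}{\alpha m}}\ \ge\ \frac{\sqrt\rho}{30}\,B .$$

*(ii) For $\alpha=2$ and any even $k\ge6$, there is an instance without validation noise in which, for all sufficiently large $n$, we have $\|\hat\theta-\theta^\star\|\ge k/(16\sqrt n)$ with probability at least $1/8$.*

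By part (i) and Corollary 2.2, inequality (1) holds with a single constant over a family of pairs $(k,\alpha)$ if and only if $\rho$ is bounded on that family.

**Proof Overview.** Half of the source tasks have positive labels, half have negative labels, and the trained model predicts the majority label. If the target labels are fair coins, the validation set is unbalanced by about $1/\sqrt m$. The regression attributes this imbalance to the source tasks, which moves each of the $k$ scores by about $1/\sqrt{\alpha m}$. Part (ii) uses the same sources and a constant target label.

**Remark 3.2.** The order $\sqrt\rho$ in part (i) is exact for large $n$. In Lemma 2.3, we have $\mathbb E\|G-I\|_F^2=(k^2-k)/n$. So if $n\ge4k^2/\delta$, then $G\succeq I/2$ with probability at least $1-\delta$, and $4\tau$ can be replaced by $2$ in (2). For $n\ge1200k^2$, the calculation in Appendix A.3 then gives (1) with constant $50\max\{1,C\}\sqrt\rho$.

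## 4 Related Work

**Surrogate Models for Attribution.** The setting, the estimator, and the split at $\bar\theta$ are due to Li et al. (2023), who build on Ilyas et al. (2022). Their paper also has a separate result on thresholding scores in a Gaussian linear model, which we do not address. Saunshi et al. (2023) study when linear datamodels fit well, and Zhang, Duan, and Zhang (2026) develop kernel surrogates for task attribution.

**Least Squares with Random Designs.** It is standard to combine a lower bound on the Gram matrix with a second-moment bound on the residual. See Sarlós (2006) and especially Cohen et al. (2013), whose residual calculation we follow. Musco and Witter (2025) apply this method to regression on subsets for Shapley values. The closest setting to ours is that of Biau (2026), who analyzes least squares on subsets of fixed size through constant leverage and Gram concentration.

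The matrix Chernoff inequality (Ahlswede and Winter, 2002; Tropp, 2012) gives $G\succeq I/2$ from $O(k\log k)$ samples. This is sharper than Lemma 2.3 by a logarithm, but that logarithm is already present in (1). Tropp (2015) proves matrix norm bounds by symmetrization and trace moments. The small-ball method (Koltchinskii and Mendelson, 2015) also avoids matrix concentration. Its constants degrade here, because a given task appears with probability only $\alpha/k$.

**Products of Projections.** Both halves of the proof of Lemma 2.3 have precedents. The contraction in expectation is the randomized Kaczmarz estimate of Strohmer and Vershynin (2009), with a step size. Chen, Moore, and Russell (2013) likewise bound products of random contractions through the Frobenius norm. The displacement bound (4) below is a damped version of Lemma 2 of Sen (2011), which is the case $\eta=1$. Wilde (2013) extends Sen's resulting union bound to general measurements. Deducing a spectral gap from a contracting product is also the idea behind the converse of the detectability lemma (Anshu, Arad, and Vidick, 2016). Our contribution is to combine these ideas, with a step size matched to $n$, as a replacement for matrix concentration.

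## 5 Conclusion

The convergence of linear surrogate models follows from one inequality for projections and three second-moment estimates. About $k\log^2k$ subsets suffice to match the predictions of the best linear surrogate to any fixed accuracy, for every subset size and every class of bounded losses. Measuring the error in the scores costs a further factor of order $\sqrt{k/\alpha}$, which cannot be avoided in general. We do not know whether an equally short argument removes the logarithmic loss in Lemma 2.3 when $n$ is of order $k\log k$.

## A Complete Proofs

### A.1 Proof of Lemma 2.3

For an orthogonal projection $P$, a number $\eta\in[0,1]$, and vectors $a,b$, we have

$$\|(I-\eta P)a+\eta Pb\|^2\ \le\ \|a\|^2-\eta\|Pa\|^2+\eta\|Pb\|^2.\tag{3}$$

To see this, write the vector on the left as the orthogonal sum of $(I-P)a$ and $(1-\eta)Pa+\eta Pb$. Then apply convexity of $\|\cdot\|^2$ to the second part.

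Set $\eta=k\tau/n\le1$, and let $P_i=z_iz_i^\top/k$ be the orthogonal projection onto the span of $z_i$. Define $M_0=I$ and $M_i=(I-\eta P_i)M_{i-1}$.

First, apply (3) with $P=P_i$, $b=0$, and $a$ equal to each column of $M_{i-1}$. Since $P_i$ is independent of $M_{i-1}$ and $\mathbb EP_i=I/k$, we get $\mathbb E\|M_i\|_F^2\le(1-\eta/k)\,\mathbb E\|M_{i-1}\|_F^2$. Hence

$$\mathbb E\|M_n\|_F^2\le k(1-\eta/k)^n\le ke^{-\tau}=\delta/4 .$$

By Markov's inequality, $\|M_n\|_F\le1/2$ with probability at least $1-\delta$.

Second, take any $u\in\mathbb R^k$ and note that $u-M_iu=(I-\eta P_i)(u-M_{i-1}u)+\eta P_iu$. By (3), we have $\|u-M_iu\|^2\le\|u-M_{i-1}u\|^2+\eta\|P_iu\|^2$. Summing over $i$ gives

$$\|u-M_nu\|^2\ \le\ \eta\sum_{i=1}^n\|P_iu\|^2\ =\ \tau\,u^\top Gu.\tag{4}$$

When $\|M_n\|_F\le1/2$, the left side is at least $\|u\|^2/4$ for every $u$. ∎

### A.2 Proof of Theorem 2.1

**Change of coordinates.** The matrix $A=\mathbb E\,\mathbf 1_T\mathbf 1_T^\top$ has diagonal entries $\alpha/k$ and off-diagonal entries $\mu=\frac{\alpha(\alpha-1)}{k(k-1)}\ge0$. With $\mathbf 1$ denoting the all-ones vector,

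$$A=\lambda I+\mu\mathbf 1\mathbf 1^\top,\qquad\lambda=\frac{\alpha(k-\alpha)}{k(k-1)}\in\Big[\frac\alpha{2k},\frac\alpha k\Big].\tag{5}$$

Since $\|g_\theta\|_{\mathcal U}=\|A^{1/2}\theta\|$, this proves the first inequality of (2).

Let $z(T)=A^{-1/2}\mathbf 1_T$, so that $\mathbb E\,z(T)z(T)^\top=I$. Permuting the tasks leaves $A$ unchanged, so $\|z(T)\|^2$ is the same for all $T$. It therefore equals its mean, $\operatorname{tr}I=k$. Thus Lemma 2.3 applies to $z_i=z(S_i)$.

**Randomness of the subsets.** Condition on $f$. Let $\Pi$ be the orthogonal projection in $L^2(\mathcal U)$ onto $\{g_\theta:\theta\in\mathbb R^k\}$. Write $\Pi f=g_{\bar\theta}$ and $r=f-g_{\bar\theta}$. By orthogonality, $\mathbb E_T[r(T)z(T)]=0$ and $\|r\|_{\mathcal U}\le\|f\|_{\mathcal U}\le C$.

The normal equations for $\hat\theta$ read $\sum_i\mathbf 1_{S_i}\big(\mathbf 1_{S_i}^\top(\hat\theta-\bar\theta)-r(S_i)\big)=0$. Multiplying by $A^{-1/2}/n$ gives

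$$GA^{1/2}(\hat\theta-\bar\theta)=w,\qquad w:=\frac1n\sum_{i=1}^nr(S_i)z_i.\tag{6}$$

The summands of $w$ are independent with mean zero, so $\mathbb E\|w\|^2=k\|r\|_{\mathcal U}^2/n\le C^2k/n$. By Lemma 2.3 and Markov's inequality, with probability at least $1-2\delta$, the matrix $G$ is invertible, $\hat\theta$ is unique, and

$$\|g_{\hat\theta}-g_{\bar\theta}\|_{\mathcal U}=\|G^{-1}w\|\le4\tau C\sqrt{\frac{k}{\delta n}}.\tag{7}$$

**Randomness of the validation set.** The population risk of $\theta$ equals $\|\mathbb Ef-g_\theta\|_{\mathcal U}^2$ plus a term that does not depend on $\theta$. Hence $g_{\theta^\star}=\Pi\,\mathbb Ef$, and

$$\mathbb E\|g_{\bar\theta}-g_{\theta^\star}\|_{\mathcal U}^2=\mathbb E\|\Pi(f-\mathbb Ef)\|_{\mathcal U}^2\le\mathbb E\|f-\mathbb Ef\|_{\mathcal U}^2\le\frac{C^2}m .$$

The last step holds because, for each fixed $T$, the value $f(T)$ averages $m$ independent variables in $[0,C]$. By Markov's inequality, $\|g_{\bar\theta}-g_{\theta^\star}\|_{\mathcal U}\le C/\sqrt{\delta m}$ with probability at least $1-\delta$. Adding this to (7) proves (2). ∎

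### A.3 Proof of Corollary 2.2

Take $\delta=1/300$. Since $1200\le3^7\le k^7$, we have $\tau=\log(1200k)\le8\log k$. The right side of (2) is therefore at most

$$\sqrt{300}\left(\frac{32B_1}{\alpha^2}+\frac{CB_2}{\sqrt{\alpha\log k}}\right).$$

This gives the prediction bound, because $\alpha\log k\ge1$ and $32\sqrt{300}<600$. Multiplying by $\sqrt{2k/\alpha}$ gives

$$\|\hat\theta-\theta^\star\|\le\sqrt{600}\,\Big(32\sqrt{k/\alpha^5}\,B_1+C\sqrt\rho\,B_2\Big).$$

Finally, $32\sqrt{600}<800$, and $\sqrt{k/\alpha^5}\le\sqrt k/\alpha^2\le\rho$ because $\log k\le\sqrt k$. ∎

### A.4 Proof of Proposition 3.1

We use two classical facts, neither of which is needed for the upper bound.

- **Paley–Zygmund inequality.** If $W\ge0$ has finite positive mean and $\mathbb EW^2\le3(\mathbb EW)^2$, then $\Pr[W>\mathbb EW/4]\ge3/16$.
- **Hoeffding (1963, Theorem 4).** Consider the sum of a sample from a finite population. The expectation of a continuous convex function of this sum is no larger without replacement than with replacement.

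**Construction.** Choose $s\in\{-1,0,1\}^k$ with $\sum_js_j=0$ and at most one zero entry. By (5), $As=\lambda s$. Labels are $\pm1$, the loss is zero-one, and the prediction layers are the identity. The shared encoder is one of the two constant functions $\pm1$.

Source task $j$ has two training examples, whose labels sum to $2s_j$. The target task has one training example, with label $y_0$. On a subset $T$, the unique minimizer of the pooled loss predicts

$$p(T)=\operatorname{sign}\big(2g_s(T)+y_0\big).$$

This agrees with the sign of $g_s(T)$ whenever $g_s(T)\ne0$.

**Part (i).** Let the target labels be uniform signs, and let $\bar y$ be their mean on the validation set. Then $f=(1-\bar yp)/2$ and $\mathbb Ef=1/2$. Writing $\Pi p=g_\beta$, we obtain $\bar\theta-\theta^\star=-\bar y\beta/2$.

To bound $\|\beta\|$ from below, let $Y=g_s(T)$. Then $\mathbb EY^2=\lambda\|s\|^2\ge\lambda(k-1)\ge\alpha/2$. Hoeffding's comparison gives $\mathbb EY^4\le\alpha+3\alpha(\alpha-1)\le3\alpha^2$. By the Hölder and Cauchy–Schwarz inequalities,

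$$\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\le\mathbb E|Y|=\mathbb E_T[p(T)g_s(T)]=\beta^\top As\le\lambda\|\beta\|\|s\|=\sqrt\lambda\,\|\beta\|\,(\mathbb EY^2)^{1/2}.$$

Hence $\|\beta\|\ge1/\sqrt{12\lambda}\ge\sqrt{k/(12\alpha)}$.

The variable $m\bar y^2$ has mean $1$ and second moment at most $3$. So with probability at least $3/16$, we have $|\bar y|>1/(2\sqrt m)$, and therefore

$$\|\bar\theta-\theta^\star\|\ge\frac1{4\sqrt{12}}\sqrt{\frac k{\alpha m}} .$$

By (7), $\hat\theta-\bar\theta\to0$ in probability as $n\to\infty$. Since $4\sqrt{12}<15$ and $3/16>1/8$, the first inequality follows.

For the second inequality, the two loss functions are $(1\pm y)/2$. Thus $\mathcal R_m(\mathcal F)=\frac1{2m}\mathbb E|\sum_j\sigma_jy_j|\le\frac1{2\sqrt m}\le B_2/2$. It follows that $B\le2B_2$ for large $n$. It remains to note that $\sqrt\rho\,B_2=\sqrt{k/(\alpha m)}$.

**Part (ii).** Let every target label be $+1$. Then $f$ is deterministic and $\bar\theta=\theta^\star$. Since $k$ is even, $s$ has no zero entry, and $f(\{i,j\})=(1-s_i)(1-s_j)/4$. The residual is

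$$r(\{i,j\})=\frac14\Big(s_is_j+\frac1{k-1}\Big).$$

Indeed, this function has mean zero conditional on any given task lying in $T$. Moreover, $f-r$ has the form $g_\theta$, because constant functions do. For $k\ge6$, we have $|r|\ge1/5$ everywhere.

As $n\to\infty$, we have $G\to I$ almost surely. By (6) and the central limit theorem, $\sqrt n(\hat\theta-\theta^\star)$ converges in distribution to a centered Gaussian vector $N$ with covariance

$$\Sigma=A^{-1}\,\mathbb E\big[r(T)^2\mathbf 1_T\mathbf 1_T^\top\big]\,A^{-1}\succeq A^{-1}/25 .$$

By (5), $\operatorname{tr}\Sigma\ge(k-1)/(25\lambda)\ge k(k-1)/50\ge k^2/60$. Also, $\mathbb E\|N\|^4=(\operatorname{tr}\Sigma)^2+2\operatorname{tr}(\Sigma^2)\le3(\operatorname{tr}\Sigma)^2$. The Paley–Zygmund inequality gives $\Pr[\|N\|>k/16]\ge3/16$. Hence $\|\hat\theta-\theta^\star\|>k/(16\sqrt n)$ with probability at least $1/8$ for all sufficiently large $n$. ∎
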